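\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnk}{\mathbb{R}^{n\times k}}
\newcommand{\iSt}{\mathrm{iSt}_{A,J}}
\newcommand{\Mx}{\mathbf{M}_X}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
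\DeclareMathOperator{\range}{range}

\title{Gradient descent on the indefinite Stiefel manifold:\\ optimal complexity without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth function $f$ subject to $X^TAX=J$, where $X\in\Rnk$, $A$ is symmetric and nonsingular, and $J$ is a symmetric involution. Tiep and Son showed that the accumulation points of their Riemannian gradient method are critical. The feasible set is in general unbounded, and we show that the method can diverge with gradient norms bounded away from zero, even when $f$ and all its derivatives are bounded. We replace its search curve by one of two explicit curves: a straight line contained in the manifold, or a globally defined damped Cayley curve. Accumulation points remain critical. Moreover, if $f$ is bounded below with Lipschitz gradient, an $\eps$-critical point is reached in $O(\eps^{-2})$ iterations, with no assumption on iterates or sublevel sets, whenever $A$ has at least $k+2$ eigenvalues of each sign, or $J$ is definite, or $k=n$. In the remaining cases the bound is $O(\eps^{-3})$. A variant with small inner problems needs $O(\eps^{-2})$ gradient evaluations for every $A$ and $J$. A lower bound shows that the order $\eps^{-2}$ is optimal among dimension-free bounds.
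\end{abstract}

\section{Introduction}\label{sec:intro}

Many matrix computations can be written as
\begin{equation}\label{eq:prob}
\min_{X\in\Rnk} f(X)\quad\text{s.t.}\quad X^TAX=J,
\end{equation}
where $f$ is continuously differentiable, $A$ is symmetric with $p$ positive and $m=n-p$ negative eigenvalues, and $J$ is symmetric with $J^2=I_k$. The feasible set $\iSt$, which we assume nonempty, is the \emph{indefinite Stiefel manifold} \cite{TS24}. For $A=I_n$ and $J=I_k$ it is the compact Stiefel manifold \cite{AMS08}. Indefinite matrices $A$ occur in trace minimization for matrix pencils, in hyperbolic geometry, and in Procrustes problems on the $J$-orthogonal group.

Tiep and Son \cite{TS24} proposed a gradient method for \eqref{eq:prob} that combines a Cayley retraction with the nonmonotone line search of \cite{ZH04}. Their convergence theorem, derived from \cite[Thm.~5.7]{GSAS21}, states that every accumulation point of the iterates is critical. Later work added a canonical metric and a quasi-geodesic retraction \cite{TAOS25}, Newton-type methods \cite{Sato26}, a polar retraction and second-order corrections \cite{PG26}, and a QR retraction \cite{TS26}. As far as we know, the guarantee for gradient descent has remained the one about accumulation points. The Kurdyka--{\L}ojasiewicz theory of nonmonotone methods gives convergence of the whole sequence \cite{QTPQ24,KL26}, provided an accumulation point exists. On the $J$-orthogonal group, complexity bounds for block coordinate methods, in terms of a block stationarity measure, are given in \cite{HYWX24}.

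However, $\iSt$ is unbounded when $A$ is indefinite, and so are the sublevel sets of natural cost functions. Take the linear response eigenvalue problem with $k=1$, which minimizes $y^TKy+w^TMw$ subject to $2y^Tw=1$. Let $M$ be positive definite, $K$ positive semidefinite, and $u\in\ker K$ a unit vector. The infimum $0$ is approached along $(y,w)=(su,u/(2s))$ as $s\to\infty$ and is not attained.

The general complexity theory of Boumal, Absil and Cartis \cite{BAC19} does not settle such problems. It requires a uniform quadratic upper bound for $f$ along the retraction, which is automatic for smooth functions on compact manifolds. The Cayley, quasi-geodesic, polar and QR retractions do not provide such a bound, even on a hyperboloid (Remark~\ref{rem:old}).

\paragraph{Contribution and outline}
We obtain convergence guarantees for \eqref{eq:prob} that need no compactness. After the preliminaries of section~\ref{sec:manifold}, we show in section~\ref{sec:lines} that $\iSt$ contains many straight lines. If $\min(p,m)\ge 2k$, every tangent vector makes an angle of at most $\pi/4$ with a line that lies in the manifold, and this line can be computed in $O(nk^2)$ operations. In section~\ref{sec:retr} we construct a globally defined retraction with explicit error bounds. The bounds are uniform in the base point if $J$ is definite or $k=n$, and in all other cases no retraction has this property.

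Section~\ref{sec:alg} contains the main results, Theorems~\ref{thm:main} and~\ref{thm:all}. Let $f$ have a Lipschitz gradient and be bounded below on $\iSt$. The number of gradient evaluations needed to reach $\|\grad f\|\le\eps$ is then bounded as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Manifold & Step & Bound\\ \midrule
$\min(p,m)\ge\min(2k,k+2)$ & straight line & $O(\eps^{-2})$\\
$J=\pm I_k$ or $k=n$ & damped Cayley curve & $O(\eps^{-2})$\\
arbitrary & damped Cayley curve & $O(\eps^{-3})$\\
arbitrary & inner loop on at most $4k$ rows & $O(\eps^{-2})$\\ \bottomrule
\end{tabular}
\end{center}
The two middle rows also use a bound for $\nabla f$ on the initial sublevel set. Such a bound exists whenever $f$ is bounded below on $\Rnk$. The first two rows cover every manifold used in the experiments of \cite{TS24}.

In section~\ref{sec:examples} we show that the algorithm of \cite{TS24} admits no bound of this kind, and that the order $\eps^{-2}$ is optimal.

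\paragraph{Notation}
We write $\ip{U}{V}=\tr(U^TV)$. The Frobenius, spectral and nuclear norms are $\nF{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_*$. The smallest singular value, the pseudoinverse and the symmetric part of $B$ are $\sigma_{\min}(B)$, $B^\dagger$ and $\sym(B)$. The Cayley transform is $\cay(B)=(I-B)^{-1}(I+B)$. In operation counts, a thin singular value decomposition (SVD) of an $n\times k$ matrix costs $O(nk^2)$.

\section{The manifold and its metrics}\label{sec:manifold}

By \cite[Props.~2.2 and 2.4]{TS24}, $\iSt$ is a closed embedded submanifold of $\Rnk$ with tangent spaces
\[
T_X\iSt=\{Z\in\Rnk:\ X^TAZ\text{ is skew-symmetric}\}.
\]
A \emph{tractable metric} is given by $\|Z\|_X^2=\tr(Z^T\Mx Z)$, where $\Mx$ is symmetric positive definite and smooth in $X$. The Riemannian gradient is the tangent vector that satisfies
\[
\ip{\Mx\grad f(X)}{Z}=\ip{\nabla f(X)}{Z}\qquad\text{for all } Z\in T_X\iSt .
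\]
It is continuous in $X$. For the Euclidean metric $\Mx=I_n$, the normal space is $\{AXU: U=U^T\}$, and $\grad f(X)$ is the orthogonal projection of $\nabla f(X)$ onto $T_X\iSt$ \cite[sect.~3]{TS24}.

Factor $A=C^T\diag(I_p,-I_m)\,C$ once. The substitution $X\mapsto CX$ turns $\Mx$ into $C^{-T}\Mx C^{-1}$ and preserves the values of $f$ and of $\|\grad f\|_X$. It changes Lipschitz constants and similar bounds by factors that depend only on $C$. We therefore assume
\begin{equation}\label{eq:normal}
A=\diag(I_p,-I_m),
\end{equation}
and all constants and operation counts refer to these coordinates. For $Z\in\Rnk$, we denote by $Z_+$ its first $p$ rows and by $Z_-$ its last $m$ rows.

The error of our retraction will be measured by
\[
\kappa(X)=\begin{cases}1/\sigma_{\min}(X),&k<n,\\ 1,&k=n.\end{cases}
\]

\begin{lemma}\label{lem:kappa}
For all $X\in\iSt$ we have $\kappa(X)\le\|X\|$. If $J=\pm I_k$ or $k=n$, then $\kappa(X)\le1$.
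\end{lemma}
\begin{proof}
For a unit vector $u$ we have $1=\|Ju\|=\|X^TAXu\|\le\|X\|\,\|Xu\|$. Hence $\|X\|\ge1$ and $1/\sigma_{\min}(X)\le\|X\|$. If $J=\pm I_k$, then $\|Xu\|^2\ge|u^TX^TAXu|=1$.
\end{proof}

\section{Straight lines on $\iSt$}\label{sec:lines}

Expanding $(X+tV)^TA(X+tV)$ shows that the line $X+\R V$ lies in $\iSt$ if and only if
\begin{equation}\label{eq:line}
V\in T_X\iSt\quad\text{and}\quad V_+^TV_+=V_-^TV_- .
\end{equation}
Tangency depends only on the components of $V_\pm$ in $\range(X_\pm)$. We use the remaining components to equalize the two Gram matrices, and orient them so that no descent is lost. Below, $G$ plays the role of $\nabla f(X)$.

\begin{lemma}\label{lem:line}
Let $X\in\iSt$, $G\in\Rnk$ and $Z\in T_X\iSt$ with $\rank Z\le\min(p,m)-k$. Then there is a matrix $V$ satisfying \eqref{eq:line} such that
\[
\ip{G}{V}\le\ip{G}{Z}\qquad\text{and}\qquad \nF{V}=\sqrt2\,\nF{Z}.
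\]
\end{lemma}
\begin{proof}
We may assume $\rho=\rank Z\ge1$. Choose $F\in\R^{k\times\rho}$ with orthonormal columns such that $Z=ZFF^T$. For $s\in\{+,-\}$, let $\Pi_s$ be the orthogonal projector onto $\range(X_s)$. Since
\begin{equation}\label{eq:dom}
Z^TZ-Z_s^T\Pi_sZ_s\succeq Z_s^T(I-\Pi_s)Z_s\succeq0,
\end{equation}
we can define
\[
T_s=\bigl(F^T(Z^TZ-Z_s^T\Pi_sZ_s)F\bigr)^{1/2},\qquad C_s=(I-\Pi_s)G_sFT_s .
\]
The $\rho$ columns of $C_s$ lie in $\ker\Pi_s$, whose dimension is at least $\min(p,m)-k\ge\rho$. A polar decomposition of $C_s$ within this subspace gives a matrix $O_s$ with
\[
O_s^TO_s=I_\rho,\qquad \Pi_sO_s=0,\qquad \ip{C_s}{O_s}=\|C_s\|_* .
\]
Set
\begin{equation}\label{eq:V}
V_s=\Pi_sZ_s-O_sT_sF^T,\qquad s\in\{+,-\}.
\end{equation}
Then $X_s^TV_s=X_s^TZ_s$, so $X^TAV=X^TAZ$ and $V$ is tangent. For both signs,
\[
V_s^TV_s=Z_s^T\Pi_sZ_s+FT_s^2F^T=Z^TZ .
\]
This gives \eqref{eq:line} and $\nF{V}^2=2\nF{Z}^2$.

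It remains to compare the inner products. Let $B_s=(I-\Pi_s)Z_sF$. By \eqref{eq:dom}, $B_s^TB_s\preceq T_s^2$. Hence $B_s=K_sT_s$, where $K_s=B_sT_s^\dagger$ satisfies $\|K_s\|\le1$. Therefore
\[
\ip{G_s}{(I-\Pi_s)Z_s}=\ip{C_s}{K_s}\ge-\|C_s\|_*=-\ip{G_s}{O_sT_sF^T}.
\]
Adding $\ip{G_s}{\Pi_sZ_s}$ and summing over $s$ yields $\ip{G}{Z}\ge\ip{G}{V}$.
\end{proof}

\begin{proposition}\label{prop:line}
Assume $\min(p,m)\ge\min(2k,k+2)$. Put $a=\sqrt2$ if $\min(p,m)\ge2k$, and $a=\sqrt{2k}$ otherwise. Given $X\in\iSt$, $Z\in T_X\iSt$ and $G\in\Rnk$, one can compute in $O(nk^2)$ operations a matrix $V$ such that
\[
X+\R V\subset\iSt,\qquad \ip{G}{V}\le\ip{G}{Z},\qquad \nF{V}\le a\nF{Z}.
\]
\end{proposition}
\begin{proof}
If $\min(p,m)\ge2k$, Lemma~\ref{lem:line} applies to $Z$ itself. Suppose that $\min(p,m)\ge k+2$ and $Z\ne0$. We split $Z$ into tangent vectors of rank at most two.

Let $AX=B\Sigma W^T$ be a thin SVD, and write $Z=(BC+K)W^T$ with $C\in\R^{k\times k}$ and $B^TK=0$. Since $X^TAZ=W\Sigma CW^T$, the matrix $\Sigma C$ is skew-symmetric. For $l=1,\dots,k$, let $C^{(l)}$ retain the entries $(i,j)$ of $C$ with $\min(i,j)=l$, and let $K^{(l)}$ retain the $l$th column of $K$. All other entries are set to zero. Put
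\[
Z^{(l)}=(BC^{(l)}+K^{(l)})W^T .
\]
These matrices are mutually orthogonal and sum to $Z$. Each is tangent, because $\Sigma C^{(l)}$ is skew-symmetric. Each has rank at most two, because every column of $BC^{(l)}+K^{(l)}$ except the $l$th is a multiple of the $l$th column of $B$.

Let $\sigma=\sum_l\nF{Z^{(l)}}\le\sqrt k\,\nF{Z}$. Then $Z$ is a convex combination of the matrices $\sigma Z^{(l)}/\nF{Z^{(l)}}$ with $Z^{(l)}\neq0$. One of them, $\tilde Z$, therefore satisfies $\ip{G}{\tilde Z}\le\ip{G}{Z}$, and we apply Lemma~\ref{lem:line} to $\tilde Z$.

All the numbers $\nF{Z^{(l)}}$ and $\ip{G}{Z^{(l)}}$ can be read off from $C$, $K$, $GW$ and $B^TGW$. The whole construction thus needs a fixed number of products and SVDs of matrices with at most $k$ columns.
\end{proof}

\begin{remark}
For $G=-Z$ and $a=\sqrt2$, the angle between $V$ and $Z$ is at most $\pi/4$. This cannot be improved: if $Z_-=0$, then $\nF{V_+}=\nF{V_-}$ forces an angle of at least $\pi/4$. The idea of searching along lines contained in the feasible set, subject to an angle condition, was used by Schneider and Uschmajew \cite{SU15} for matrices of bounded rank. We are not aware of an earlier construction of such lines for $\iSt$.
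\end{remark}

\section{Damped Cayley retraction}\label{sec:retr}

Some indefinite Stiefel manifolds, such as the two-sheeted hyperboloid, contain no lines. For the cases outside Proposition~\ref{prop:line} we use a retraction, that is, a smooth map $(X,Z)\mapsto\Ret_X(Z)\in\iSt$ on the tangent bundle with $\Ret_X(tZ)=X+tZ+O(t^2)$.

Following the approach of \cite{WY13}, the retraction of \cite{TS24} is
\begin{equation}\label{eq:old}
\Ret^{\mathrm{cay}}_X(Z)=\cay\bigl(\tfrac12S_{X,Z}A\bigr)X,\qquad
S_{X,Z}=XJZ^TAXJX^T-XJZ^T+ZJX^T .
\end{equation}
The generator $S_{X,Z}A$ can be very large when $X$ is large. It is not the only generator that produces the velocity $Z$, a freedom familiar from Lie group integrators \cite{CO03,LO02}. We choose a small one. When $k=n$ the left generator is unique, so we also act from the right.

\begin{lemma}\label{lem:gen}
For $X\in\iSt$ and $Z\in T_X\iSt$ there are $P\in\R^{n\times n}$ and $Q\in\R^{k\times k}$, depending smoothly on $(X,Z)$, such that
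\begin{itemize}
\item[i)] $AP$ and $JQ$ are skew-symmetric, and $PX+XQ=Z$;
\item[ii)] $\nF{PX}\le\nF{Z}$ and $\nF{XQ}\le\nF{Z}$;
\item[iii)] $\nF{P}^2+\nF{Q}^2\le2\kappa(X)^2\nF{Z}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The case $k<n$.} Let $B=AX$ and $\Pi=BB^\dagger$, and set
\begin{equation}\label{eq:gen1}
S=ZB^\dagger-(ZB^\dagger)^T(I-\Pi),\qquad P=SA,\qquad Q=0 .
\end{equation}
The matrix $S$ is the sum of the three mutually orthogonal terms $\Pi ZB^\dagger$, $(I-\Pi)ZB^\dagger$ and $-((I-\Pi)ZB^\dagger)^T$. The first equals $(B^\dagger)^T(X^TAZ)B^\dagger$ and is skew-symmetric. Hence $S$ and $AP=ASA$ are skew-symmetric. Moreover, $PX=SB=Z$ and
\[
\nF{P}^2\le2\nF{ZB^\dagger}^2\le2\kappa(X)^2\nF{Z}^2 .
\]

\emph{The case $k=n$.} Now $X^{-1}=JX^TA$. Define $W$, $P$ and $Q$ by
\begin{equation}\label{eq:gen2}
XX^TW+WX^TX=Z,\qquad P=WX^T,\qquad Q=X^TW .
\end{equation}
The Sylvester equation has positive definite coefficients, so $W$ is unique and smooth in $(X,Z)$. Clearly $PX+XQ=Z$.

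Put $H=XX^T$ and $E=ZX^{-1}$. Then $AHA=X^{-T}X^{-1}=H^{-1}$. Since $X^T(AE)X=X^TAZ$ is skew-symmetric, we also have $AE^TA=-E$. Multiplying the Sylvester equation by $X^T$ on the right gives
\[
HP+PH=EH .
\]
Transpose this identity, conjugate it by $A$, and multiply by $H$ on both sides. The result is $HP'+P'H=EH$ with $P'=-AP^TA$. By uniqueness $P'=P$, so $AP$ is skew-symmetric. Consequently $JQ=X^TA(E-P)X$ is skew-symmetric too, which proves i).

Let $X=U_1\diag(d_1,\dots,d_n)U_2^T$ be an SVD, and let $z_{ij}$ be the entries of $U_1^TZU_2$. The entries of $U_1^TWU_2$ are $w_{ij}=z_{ij}/(d_i^2+d_j^2)$. Up to orthogonal factors, $P$, $Q$, $PX$ and $XQ$ have the entries $d_jw_{ij}$, $d_iw_{ij}$, $d_j^2w_{ij}$ and $d_i^2w_{ij}$, respectively. This proves ii). By the Cauchy--Schwarz inequality,
\[
\nF{P}^2+\nF{Q}^2=\sum_{i,j}\frac{z_{ij}^2}{d_i^2+d_j^2}\le\frac12\sum_{i,j}\frac{z_{ij}^2}{d_id_j}\le\frac12\nF{Z}\,\nF{X^{-1}ZX^{-1}} .
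\]
Tangency gives $X^{-1}ZX^{-1}=JX^TAZX^{-1}=-JZ^TA$, which has norm $\nF{Z}$. This proves iii).
\end{proof}

\begin{definition}
With $P,Q$ from \eqref{eq:gen1} or \eqref{eq:gen2}, let $\omega^2=\nF{P}^2+\nF{Q}^2$ and $\theta=(1+\omega^2)^{-1/2}$. The \emph{damped Cayley retraction} is
\begin{equation}\label{eq:retr}
\Ret_X(Z)=\cay\bigl(\tfrac\theta2P\bigr)\,X\,\cay\bigl(\tfrac\theta2Q\bigr).
\end{equation}
\end{definition}

For $k<n$ the matrix $P$ is given in factored form with rank at most $2k$. By the Sherman--Morrison--Woodbury formula, \eqref{eq:retr} therefore costs $O(nk^2)$ operations in all cases.

\begin{proposition}\label{prop:retr}
The map \eqref{eq:retr} is a retraction defined on the whole tangent bundle. For all $X\in\iSt$ and $Z\in T_X\iSt$,
\[
\nF{\Ret_X(Z)-X}\le8\nF{Z},\qquad \nF{\Ret_X(Z)-X-Z}\le10\,\kappa(X)\nF{Z}^2 .
\]
\end{proposition}
\begin{proof}
Since $\theta\omega<1$, the matrices $I-\frac\theta2P$ and $I-\frac\theta2Q$ have inverses of norm at most $2$. So \eqref{eq:retr} is defined and smooth everywhere. Skew-symmetry of $AP$ gives
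\[
(I+\tfrac\theta2P)^TA(I+\tfrac\theta2P)=(I-\tfrac\theta2P)^TA(I-\tfrac\theta2P).
\]
Thus $\cay(\frac\theta2P)$ preserves the form $A$, and likewise $\cay(\frac\theta2Q)$ preserves $J$. Hence $\Ret_X(Z)\in\iSt$.

Write the two Cayley factors as $I+\hat P$ and $I+\hat Q$, where $\hat P=(I-\frac\theta2P)^{-1}\theta P$ and $\hat Q=\theta Q(I-\frac\theta2Q)^{-1}$. By Lemma~\ref{lem:gen},
\[
\nF{\hat PX}\le2\nF{Z},\qquad\nF{X\hat Q}\le2\nF{Z},\qquad\|\hat P\|\le2\min(1,\omega).
\]
The first estimate follows from $\Ret_X(Z)-X=\hat PX+X\hat Q+\hat PX\hat Q$. Using $\hat P=\theta P+\frac\theta2P\hat P$ and $\hat Q=\theta Q+\frac\theta2\hat QQ$, we obtain
\[
\Ret_X(Z)-X-Z=\tfrac\theta2P\hat PX+\tfrac\theta2X\hat QQ+\hat PX\hat Q-(1-\theta)Z .
\]
As $1-\theta\le\omega$, the right-hand side has norm at most
\[
(1+1+4+1)\,\omega\nF{Z}\le7\sqrt2\,\kappa(X)\nF{Z}^2 .
\]
This gives the second estimate, and with it the retraction property.
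\end{proof}

The next statement shows that the second estimate is uniform in $X$ whenever the geometry permits it.

\begin{proposition}\label{prop:sharp}
There exist a retraction $\tilde\Ret$ on $\iSt$ and a constant $C$ such that $\nF{\tilde\Ret_X(Z)-X-Z}\le C\nF{Z}^2$ for every $X$ and all sufficiently small $Z\in T_X\iSt$ if and only if $J=\pm I_k$ or $k=n$.
\end{proposition}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:retr} and Lemma~\ref{lem:kappa}. Now let $J$ be indefinite and $k<n$. After an orthogonal change of basis in $\R^k$, $J$ is diagonal. Then there is a feasible $\bar X$ whose columns are distinct coordinate vectors. Let $w$ be a further coordinate vector, so that $\bar X^TAw=0$ and $w^TAw=\pm1$.

Choose orthonormal $u,v\in\R^k$ with $Ju=v$. For $r\ge1$, the matrix $T=I+(r-1)vv^T+(r^{-1}-1)uu^T$ satisfies $T^TJT=J$. Thus $X=\bar XT$ is feasible, $\|Xu\|=1/r$, and $Z=wu^T$ is a unit tangent vector at $X$. Put $e=(\tilde\Ret_X(tZ)-X-tZ)u$. Feasibility of $\tilde\Ret_X(tZ)$ and $u^TJu=0$ give
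\[
0=(Xu+tw+e)^TA(Xu+tw+e)=\pm t^2+2(Xu)^TAe+2tw^TAe+e^TAe .
\]
If $\|e\|\le Ct^2$ for small $t$, then $t^2\le2Ct^2/r+O(t^3)$. Hence $C\ge r/2$ for every $r\ge1$, which is impossible.
\end{proof}

\begin{remark}\label{rem:old}
Take $A=\diag(1,1,-1)$, $J=1$, $X=(\cosh s,0,\sinh s)^T$ and $Z=(0,1,0)^T$. The Cayley, quasi-geodesic, polar and QR retractions \cite{TS24,TAOS25,PG26,TS26} all give $X+tZ-\frac{t^2}2X+O(t^3)$. Their second-order constant is thus at least $\|X\|/2$, whereas that of \eqref{eq:retr} is at most $10$. The lines of section~\ref{sec:lines} avoid the obstruction of Proposition~\ref{prop:sharp} because their velocity differs from $Z$.
\end{remark}

\section{A gradient descent method}\label{sec:alg}

Fix a tractable metric. At an iterate $X_j$, write
\[
G_j=\nabla f(X_j),\qquad Z_j=-\grad f(X_j),\qquad g_j=\|Z_j\|_{X_j},
\]
so that $\ip{G_j}{Z_j}=-g_j^2$. We use one of two feasible curves, each with a constant $a$ and a continuous function $b$.
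\begin{itemize}
\item[(L)] If $\min(p,m)\ge\min(2k,k+2)$, we may take $Y_j(t)=X_j+tV_j$, with $V_j$ and $a$ from Proposition~\ref{prop:line} applied to $(X_j,Z_j,G_j)$. Here $b=0$.
\item[(R)] For any $A$ and $J$, we may take $Y_j(t)=\Ret_{X_j}(tZ_j)$. Here $a=8$ and $b=10\kappa$.
\end{itemize}
By Propositions~\ref{prop:line} and~\ref{prop:retr}, both curves satisfy, for all $t\ge0$,
\begin{align}
\nF{Y_j(t)-X_j}&\le at\nF{Z_j},\label{eq:C1}\\
\ip{G_j}{Y_j(t)-X_j}&\le-tg_j^2+b(X_j)\nF{G_j}\,t^2\nF{Z_j}^2.\label{eq:C2}
\end{align}
Algorithm~\ref{alg} is the method of \cite{TS24} with the search curve replaced. The trial steps are arbitrary in $[\gamma_{\min},\gamma_{\max}]$, so the clipped Barzilai--Borwein steps of \cite{TS24} are included. We exclude the endpoint $\alpha=1$, which is allowed there.

\begin{algorithm}[ht]
\caption{Gradient descent on $\iSt$}\label{alg}
\begin{algorithmic}[1]
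\REQUIRE $X_0\in\iSt$, $0<\gamma_{\min}\le\gamma_{\max}$, $\beta,\delta\in(0,1)$, $\alpha\in[0,1)$, $q_0=1$, $c_0=f(X_0)$, and the choice of curve (L) or (R).
\FOR{$j=0,1,2,\dots$}
\STATE Form the curve $Y_j$ and choose $\gamma_j\in[\gamma_{\min},\gamma_{\max}]$.
\STATE Let $\tau_j$ be the largest $t\in\{\gamma_j\delta^\ell:\ell=0,1,\dots\}$ with $f(Y_j(t))\le c_j-\beta tg_j^2$.
\STATE Set $X_{j+1}=Y_j(\tau_j)$, $q_{j+1}=\alpha q_j+1$ and $c_{j+1}=(\alpha q_jc_j+f(X_{j+1}))/q_{j+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the following assumptions.
\begin{itemize}
\item[(A1)] $\Delta:=f(X_0)-\inf_{\iSt}f$ is finite, and $\Mx\succeq\mu I_n$ on $\iSt$ for some $\mu>0$.
\item[(A2)] $\nabla f$ is $L$-Lipschitz on $\Rnk$ in the Frobenius norm, with $L>0$.
\item[(A3)] $\nF{\nabla f(X)}\le\Gamma$ for all $X\in\iSt$ with $f(X)\le f(X_0)$.
\end{itemize}
Every constant metric satisfies the second part of (A1). If (A2) holds and $f$ is bounded below on $\Rnk$, then (A3) holds with $\Gamma^2=2L(f(X_0)-\inf_{\Rnk}f)$. This follows from $f(X-\nabla f(X)/L)\le f(X)-\nF{\nabla f(X)}^2/(2L)$. Finally, we put
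\[
D=\frac{\Delta}{\beta(1-\alpha)},\qquad
\Theta(s)=\max\Bigl\{\frac1{\gamma_{\min}},\ \frac{a^2L+2s}{2\delta(1-\beta)\mu}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be continuously differentiable. Then Algorithm~\ref{alg} is well defined, and the following statements hold.
\begin{itemize}
\item[i)] Every accumulation point of $\{X_j\}$ is critical.
\item[ii)] Under {\rm(A1)}, $\liminf_jg_j=0$.
\item[iii)] Under {\rm(A1)--(A2)} with the curve {\rm(L)},
\[
\sum_{j\ge0}g_j^2\le D\,\Theta(0).
\]
\item[iv)] Under {\rm(A1)--(A3)} with the curve {\rm(R)}, if $J=\pm I_k$ or $k=n$, then
\[
\sum_{j\ge0}g_j^2\le D\,\Theta(10\Gamma).
\]
\item[v)] Under {\rm(A1)--(A3)} with the curve {\rm(R)}, for any $A$, $J$ and $\eps>0$, we have $g_j\le\eps$ for some
\[
j\le\frac{D\,\Theta(10\Gamma r_\eps)}{\eps^2},\qquad\text{where } r_\eps=\|X_0\|+\frac{8D}{\sqrt\mu\,\eps}.
\]
\end{itemize}
In cases {\rm iii)} and {\rm iv)}, $g_j\to0$ and only $O(\eps^{-2})$ iterates have $g_j>\eps$.
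\end{theorem}
\begin{proof}
We begin with the usual properties of the line search of \cite{ZH04}. Suppose $f(X_j)\le c_j$, which is true for $j=0$. If $g_j=0$, then $Y_j$ is constant and the first trial step is accepted. Otherwise \eqref{eq:C1} and \eqref{eq:C2} give
\begin{equation}\label{eq:o}
f(Y_j(t))\le f(X_j)-tg_j^2+o(t)\qquad(t\downarrow0),
\end{equation}
so the backtracking terminates. The number $c_{j+1}$ is a convex combination of $c_j$ and $f(X_{j+1})$, in which the latter has weight $1/q_{j+1}\ge1-\alpha$. Hence
\begin{equation}\label{eq:ZH}
f(X_{j+1})\le c_{j+1}\le c_j-\beta(1-\alpha)\tau_jg_j^2 .
\end{equation}
By induction the algorithm is well defined, and $f(X_j)\le f(X_0)$ for all $j$.

i) Suppose that a subsequence converges to a noncritical point $X_*$. Along its tail, $g_j$ is bounded away from zero, while $G_j$, $Z_j$ and $b(X_j)$ are bounded. Since $\nabla f$ is uniformly continuous on bounded sets, the term $o(t)$ in \eqref{eq:o} is uniform along the subsequence. Thus $\tau_j$ is bounded away from zero there, and \eqref{eq:ZH} gives $c_j\to-\infty$. This contradicts $c_j\ge f(X_j)$, because $f(X_j)\to f(X_*)$ along the subsequence.

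ii) By (A1), \eqref{eq:ZH} and \eqref{eq:C1},
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\tau_jg_j^2\le D,\qquad \nF{X_{j+1}-X_j}\le\frac{a}{\sqrt\mu}\,\tau_jg_j .
\end{equation}
If $\liminf_jg_j>0$, then $\sum_j\tau_jg_j<\infty$. So $\{X_j\}$ converges to a point of the closed set $\iSt$. This point is critical by i), whence $g_j\to0$, a contradiction.

iii) and iv) Under (A2), the bounds \eqref{eq:C1}, \eqref{eq:C2} and $\nF{Z_j}^2\le g_j^2/\mu$ give
\[
f(Y_j(t))\le f(X_j)-tg_j^2+\frac{a^2L+2b(X_j)\nF{G_j}}{2\mu}\,t^2g_j^2 .
\]
Every trial step $t\le2(1-\beta)\mu/(a^2L+2b(X_j)\nF{G_j})$ is therefore accepted. Either $\tau_j=\gamma_j$ or the step $\tau_j/\delta$ was rejected, so
\begin{equation}\label{eq:step}
1/\tau_j\le\Theta\bigl(b(X_j)\nF{G_j}\bigr).
\end{equation}
In case iii), $b=0$. In case iv), $b(X_j)\nF{G_j}\le10\Gamma$ by Lemma~\ref{lem:kappa}. Both claims now follow from \eqref{eq:sum}.

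v) Suppose $g_j>\eps$ for all $j<N$. By \eqref{eq:sum},
\[
\sum_{j<N}\nF{X_{j+1}-X_j}\le\frac{8}{\sqrt\mu\,\eps}\sum_{j<N}\tau_jg_j^2\le\frac{8D}{\sqrt\mu\,\eps}.
\]
Hence $\kappa(X_j)\le\|X_j\|\le r_\eps$ for $j<N$. Then \eqref{eq:step} and \eqref{eq:sum} yield $N\eps^2\le D\,\Theta(10\Gamma r_\eps)$.
\end{proof}

\begin{remark}\label{rem:const}
Let $\min(p,m)\ge2k$. With the Euclidean metric, $\alpha=0$, $\beta=\delta=\frac12$ and $\gamma_{\min}\ge1/(4L)$, part iii) reads
\[
\sum_{j\ge0}\nF{\grad f(X_j)}^2\le8L\Delta .
\]
This is the bound for unconstrained gradient descent, up to an absolute factor. It does not involve $n$, $k$, $\|X_0\|$ or the size of $\nabla f$.
\end{remark}

In the cases left to part v), the order $\eps^{-2}$ can be recovered for the number of gradient evaluations by using each gradient for several steps. The outer loop below is the standard quadratic regularization scheme; see \cite{Mar17,CGT20}, where the constrained subproblems are assumed to be solvable at negligible cost. What we add is an explicit solver for these subproblems and a bound on its total work.

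Use the Euclidean metric and fix $\eps\ge0$. At $X_j$, stop if $g_j\le\eps$. Otherwise form the model
\[
\varphi_j(Y)=f(X_j)+\ip{G_j}{Y-X_j}+L\nF{Y-X_j}^2 .
\]
Apply Algorithm~\ref{alg} to $\varphi_j$, starting from $X_j$, with the curve (R), $\alpha=0$, $\beta=\delta=\frac12$ and $\gamma_{\min}=\gamma_{\max}=1/L$. Let $X_{j+1}$ be the first inner iterate $Y$ with
\begin{equation}\label{eq:inner}
\nF{\grad\varphi_j(Y)}\le\max\{L\nF{Y-X_j},\ \eps/4\}.
\end{equation}

\begin{theorem}\label{thm:all}
Let $A$ and $J$ be arbitrary, and assume {\rm(A1)--(A2)}.
\begin{itemize}
\item[i)] Every inner loop is finite, and
\[
\sum_{j\ge1,\ g_j>\eps}g_j^2\le32L\Delta .
\]
For $\eps>0$ the method stops after at most $32L\Delta\eps^{-2}+2$ evaluations of $\nabla f$. For $\eps=0$ it either stops at a critical point or $g_j\to0$.
\item[ii)] After $O(nk^2)$ operations per outer iteration, each inner trial step costs $O(k^3)$ operations. If $\eps>0$ and {\rm(A3)} holds, the total number of inner iterations is at most
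\[
\frac{32\Delta}{\eps^2}\Bigl(256L+40\Gamma\bigl(\|X_0\|+64\Delta/\eps\bigr)\Bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
i) Since $\nF{\grad\varphi_j(X_j)}=g_j>\eps$, the test \eqref{eq:inner} fails at $X_j$, and the first inner step decreases $\varphi_j$ strictly. The inner iteration is monotone, so its later iterates keep a positive distance from $X_j$. As $\varphi_j$ is bounded below, Theorem~\ref{thm:main}.ii) shows that \eqref{eq:inner} is eventually met.

Put $d_j=\nF{X_{j+1}-X_j}$. By (A2),
\begin{equation}\label{eq:outer}
f(X_{j+1})\le\varphi_j(X_{j+1})-\tfrac L2d_j^2\le f(X_j)-\tfrac L2d_j^2 .
\end{equation}
Also $\nF{\nabla f(X_{j+1})-\nabla\varphi_j(X_{j+1})}\le3Ld_j$. Together with \eqref{eq:inner}, this gives $g_{j+1}\le\max\{4Ld_j,\eps\}$. If $g_{j+1}>\eps$, it follows that
\[
g_{j+1}^2\le16L^2d_j^2\le32L\bigl(f(X_j)-f(X_{j+1})\bigr).
\]
Summing over $j$ proves i).

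ii) The subspace $\mathcal S=\range[(X_j)_+\ (G_j)_+]\oplus\range[(X_j)_-\ (G_j)_-]$ of $\R^n$ is $A$-invariant and has dimension at most $4k$. If the columns of $Y$ lie in $\mathcal S$, so do those of $\grad\varphi_j(Y)=G_j+2L(Y-X_j)-AYU$. For $k<n$, the corresponding generator \eqref{eq:gen1} has its range in $\mathcal S$ as well. For $k=n$ we have $\mathcal S=\R^n$. The inner loop can therefore be carried out in an orthonormal basis of $\mathcal S$, which gives the operation counts.

Consider an inner step from $Y$ with step size $\tau$ and gradient norm $g$. We have $g>\eps/4$, and the step decreases $\varphi_j$ by at least $\tau g^2/2$. By \eqref{eq:outer}, $\varphi_j(X_j)-\varphi_j(X_{j+1})\le f(X_j)-f(X_{j+1})$. Summing over the steps of all inner loops thus gives $\sum\tau g^2\le2\Delta$.

These steps form a path from $X_0$ of length at most $8\sum\tau g\le64\Delta/\eps$. Hence $\kappa(Y)\le r:=\|X_0\|+64\Delta/\eps$. Moreover,
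\[
\nF{\nabla\varphi_j(Y)}^2=\nF{G_j}^2+4L\bigl(\varphi_j(Y)-\varphi_j(X_j)\bigr)\le\Gamma^2 .
\]
Since $\nabla\varphi_j$ is $2L$-Lipschitz, \eqref{eq:step} gives $1/\tau\le256L+40\Gamma r$. The claim follows from $\sum\tau g^2\le2\Delta$ and $g>\eps/4$.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

Throughout this section the metric is Euclidean.

\subsection{Divergence with the original Cayley retraction}

The algorithm of \cite{TS24} is Algorithm~\ref{alg} with the curve $Y_j(t)=\Ret^{\mathrm{cay}}_{X_j}(tZ_j)$ from \eqref{eq:old}. Its first trial step is a given constant. For $j\ge1$ the trial step is
\begin{equation}\label{eq:BB}
\frac{\nF{X_j-X_{j-1}}^2}{|\ip{X_j-X_{j-1}}{Z_j-Z_{j-1}}|}\quad(j\text{ odd}),\qquad
\frac{|\ip{X_j-X_{j-1}}{Z_j-Z_{j-1}}|}{\nF{Z_j-Z_{j-1}}^2}\quad(j\text{ even}).
\end{equation}
All trial steps are clipped to $[\gamma_{\min},\gamma_{\max}]$, and a positive number divided by zero is read as $+\infty$.

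We show that even Theorem~\ref{thm:main}.ii) fails for this method. As in the worst-case examples of \cite{CGT10}, we prescribe the iterates first and then interpolate a cost function.

\begin{theorem}\label{thm:fail}
Let $A=\left[\begin{smallmatrix}0&I_2\\ I_2&0\end{smallmatrix}\right]$ and $J=I_2$. For every choice of the parameters of the algorithm of \cite{TS24}, there are $X_0\in\iSt$ and a bounded function $f\in C^\infty(\R^{4\times2})$, with bounded derivatives of every order, such that the iterates satisfy
\[
\|X_j\|\to\infty\qquad\text{and}\qquad\nF{\grad f(X_j)}\ge1\quad\text{for all }j .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the Cayley curve.} Identify $x_1+\ii x_2\in\mathbb C$ with $\left[\begin{smallmatrix}x_1&-x_2\\ x_2&x_1\end{smallmatrix}\right]$, so that transposition becomes conjugation. A matrix $X=\left[\begin{smallmatrix}y\\ w\end{smallmatrix}\right]$ with $y,w\in\mathbb C$ is feasible if and only if $2\,\mathrm{Re}(\bar yw)=1$. For such an $X$ and $\lambda\ge1$, put
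\[
Z=Z(X,\lambda)=\begin{bmatrix}0\\ \ii\lambda y/|y|\end{bmatrix},\qquad \nu=X^TAZ=\ii\lambda|y| .
\]
Then $Z$ is tangent, $Z^TAZ=0$ and $\nF{Z}^2=2\lambda^2$. The vectors $X,Z$ form a basis of $\mathbb C^2$. By \eqref{eq:old}, the matrix $B=S_{X,Z}A$ satisfies $BX=Z$ and $BZ=-\nu^2X+\nu Z$.

Let $\xi=t\lambda|y|/2$, so that $t\nu/2=\ii\xi$. The complex determinant of $I-\frac t2B$ is $1-\xi^2-\ii\xi\ne0$, and
\[
\bigl(I-\tfrac t2B\bigr)^{-1}X=\frac{(1-\ii\xi)X+\frac t2Z}{1-\xi^2-\ii\xi}.
\]
We have $\cay(\frac t2B)=2(I-\frac t2B)^{-1}-I$. Hence $\Ret^{\mathrm{cay}}_X(tZ)$ is defined for every $t\ge0$, lies in $\mathbb C^2$, and has first entry $\psi(\xi)y$, where
\[
\psi(\xi)=\frac{1+\xi^2-\ii\xi}{1-\xi^2-\ii\xi},\qquad
|\psi(\xi)|^2=1+\frac{4\xi^2}{(1-\xi^2)^2+\xi^2}.
\]
Put $\zeta=\psi(1)=1+2\ii$. For $\xi>1$ we have $1<|\psi(\xi)|<|\zeta|$, and $\psi(\xi)\to-1$ as $\xi\to\infty$. So the compact set $\{\psi(\xi):\xi\ge1/\delta\}\cup\{-1\}$ is disjoint from the closed set $\{\zeta^l:l\in\mathbb Z\}\cup\{0\}$. Let $\eta>0$ be the distance between them.

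\emph{Step 2: the iterates.} Fix $r\ge\max\{2,\,2/\eta,\,2/\gamma_{\max}\}$ and $\bar\lambda=\gamma_{\max}/(\delta\gamma_{\min})$. Let $X_0=\left[\begin{smallmatrix}r\\ 1/(2r)\end{smallmatrix}\right]$. Suppose that $X_0,\dots,X_j$ and $Z_0,\dots,Z_{j-1}$ have been chosen, and that the first entry of each $X_i$ is $y_i=r\zeta^i$.

Let $\gamma_j(\lambda)$ be the clipped trial step that results from the choice $Z_j=Z(X_j,\lambda)$. It is constant for $j=0$. For $j\ge1$ it is continuous in $\lambda$ by \eqref{eq:BB}, because $X_j\ne X_{j-1}$ and, as $\zeta\notin\R$, also $Z(X_j,\lambda)\ne Z_{j-1}$. The function $\lambda\gamma_j(\lambda)$ is at most $\gamma_{\max}$ at $\lambda=1$ and at least $\gamma_{\max}/\delta$ at $\lambda=\bar\lambda$.

Since $2/|y_j|\le\gamma_{\max}$, there is an integer $\ell_j\ge0$ with $2\delta^{-\ell_j}/|y_j|\in[\gamma_{\max},\gamma_{\max}/\delta]$. By the intermediate value theorem, some $\lambda_j\in[1,\bar\lambda]$ satisfies $\lambda_j\gamma_j(\lambda_j)=2\delta^{-\ell_j}/|y_j|$. Define
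\[
Z_j=Z(X_j,\lambda_j),\qquad\tau_j=\gamma_j(\lambda_j)\delta^{\ell_j},\qquad X_{j+1}=\Ret^{\mathrm{cay}}_{X_j}(\tau_jZ_j).
\]
The step $\tau_j$ corresponds to $\xi=1$. Thus $y_{j+1}=\zeta y_j$, and the construction continues.

Comparing first entries shows that distinct iterates are at Frobenius distance at least $\sqrt2(\sqrt5-1)r>2$. The trial points of iteration $j$ with $\ell<\ell_j$ correspond to $\xi\ge1/\delta$. They are at distance at least $|y_j|\eta\ge2$ from every $X_i$, $i\ge0$.

\emph{Step 3: the cost function.} We have $\tau_j\nF{Z_j}^2=4\lambda_j/|y_j|\le4\bar\lambda\,5^{-j/2}/r$. Hence $v_j=\sum_{i\ge j}\tau_i\nF{Z_i}^2$ is finite. Let $\chi$ be a smooth function on $\R^{4\times2}$ that equals $1$ near $0$ and is supported in the unit Frobenius ball. Set
\[
f(X)=v_0+\sum_{j\ge0}\chi(X-X_j)\bigl(v_j-v_0-\ip{Z_j}{X-X_j}\bigr).
\]
The summands have disjoint supports and uniformly bounded coefficients, so $f$ and its derivatives of every order are bounded. Furthermore, $f(X_j)=v_j$ and $\grad f(X_j)=\nabla f(X_j)=-Z_j$.

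Suppose that the algorithm, applied to $f$, has produced $X_0,\dots,X_j$. Then $c_j$ is a convex combination of $v_0,\dots,v_j$, so $v_j\le c_j\le v_0$. The trial points with $\ell<\ell_j$ have the value $v_0$ and are rejected. The point $X_{j+1}$ is accepted, because $v_{j+1}=v_j-\tau_j\nF{Z_j}^2$. The algorithm thus generates the sequence of Step~2, for which $\nF{Z_j}\ge\sqrt2$ and $|y_j|\to\infty$.
\end{proof}

The matrix $A$ above is orthogonally similar to \eqref{eq:normal}, and $J$ is definite. By Theorem~\ref{thm:main}.iv), replacing \eqref{eq:old} with \eqref{eq:retr} makes the gradient norms square summable for the same $f$ and $X_0$, for any $\alpha<1$.

\subsection{A lower bound for first-order methods}

A deterministic first-order method chooses each query point, feasible or not, from the values and gradients of the cost function at its earlier queries.

We use the following result of Carmon, Duchi, Hinder and Sidford \cite[Thm.~1 and sect.~1.2]{CDHS20}. There is an absolute constant $c_*>0$ with this property. Let $L,\Delta,\eps>0$, and let $d$ be sufficiently large. For every deterministic first-order method on $\R^d$ there is a function $h$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$, on which the method needs at least $c_*L\Delta\eps^{-2}$ queries to reach a point with $\|\nabla h\|\le\eps$.

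\begin{proposition}\label{prop:lower}
Fix $k$, $J$ and $L,\Delta,\eps>0$, and let $p=m$ be sufficiently large. Then there is $X_0\in\iSt$ with the following property. For every deterministic first-order method there is a function $f$ satisfying {\rm(A2)} and $f(X_0)-\inf_{\Rnk}f\le\Delta$, on which the method needs at least $c_*L\Delta/(4\eps^2)$ queries to reach a point $X\in\iSt$ with
\[
f(X)\le f(X_0)\qquad\text{and}\qquad\nF{\grad f(X)}\le\eps .
\]
\end{proposition}
\begin{proof}
Let $p=m=2k+d$ and $\rho=\sqrt{2\Delta/L}$. Partition $I_p=[E_1\ E_2\ E_3]$ into blocks of $k$, $k$ and $d$ columns. Choose a feasible $X'$ with $\range(X'_\pm)\subset\range(E_1)$, and put
\[
X_0=X'+5\rho\begin{bmatrix}E_2\\E_2\end{bmatrix},\qquad N=\frac1{\sqrt2}\begin{bmatrix}E_3\\E_3\end{bmatrix}.
\]
Then $X_0$ is feasible and $\sigma_{\min}(X_0)\ge5\rho$. Also $N^TN=I_d$, while $N^TAN$, $N^TX_0$ and $N^TAX_0$ vanish.

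Let $e_1$ be the first coordinate vector of $\R^k$. For $X\in\Rnk$ define
\[
y=N^TXe_1,\qquad \bar X=X_0+Nye_1^T,\qquad E=X-\bar X .
\]
The matrix $\bar X$ is feasible, with $\bar X^TAN=0$ and $\sigma_{\min}(\bar X)\ge5\rho$. Given $h$ as in the quoted result, let
\[
f(X)=h(y)+\tfrac L2\nF{E}^2 .
\]
The splitting $X-X_0=Nye_1^T+E$ is orthogonal. Hence $f$ satisfies (A2) and $f(X_0)-\inf f\le\Delta$, and $\nabla f(X)=V+LE$ with $V=N\nabla h(y)e_1^T$ orthogonal to $E$. A query of $f$ at $X$ can be answered by one query of $h$ at $y$, so a method for $f$ induces a method for $h$.

Now let $X$ be feasible with $f(X)\le f(X_0)$. Then $\nF{E}\le\rho$, and so $\sigma_{\min}(X)\ge4\rho$. Feasibility of $X$ and $X-E$ gives $2\sym(X^TAE)=E^TAE$. Since also $X^TAV=E^TAV$, we get
\[
\nF{\sym(X^TA\nabla f(X))}\le\rho\bigl(\nF{V}+\tfrac L2\nF{E}\bigr)\le2\rho\nF{\nabla f(X)} .
\]
The normal component $AXU$ of $\nabla f(X)$ therefore satisfies
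\[
\nF{AXU}^2=\ip{\sym(X^TA\nabla f(X))}{U}\le2\rho\nF{\nabla f(X)}\,\frac{\nF{AXU}}{4\rho}.
\]
It follows that $\nF{\grad f(X)}\ge\frac12\nF{\nabla f(X)}\ge\frac12\|\nabla h(y)\|$. Applying the quoted result to the induced method, with tolerance $2\eps$, completes the proof.
\end{proof}

All iterates of our methods are feasible and satisfy $f(X_j)\le f(X_0)$. The dimension-free bounds of Remark~\ref{rem:const} and Theorem~\ref{thm:all}.i) are therefore optimal for this task, up to absolute constants.

\section{Conclusion}

With the original Cayley retraction, gradient descent on $\iSt$ may never approach stationarity. With straight lines or the damped Cayley retraction, its accumulation points remain critical, and it obeys explicit complexity bounds that need no compactness. The order $\eps^{-2}$ for gradient evaluations is attained for every $A$ and $J$. A single closed-form search curve per iteration suffices for this order if $\min(p,m)\ge k+2$, $J=\pm I_k$ or $k=n$.

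When $J$ is indefinite and $\min(p,m)-1\le k<n$, our bound on the number of closed-form steps is only $O(\eps^{-3})$, and we do not know whether it is sharp. All results are for exact arithmetic, and the new curves have not been tested numerically.

\end{document}
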